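# Kramers' law for the Student Kramers oscillator: sharp transition rates and selection of a well by skewed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Student Kramers oscillator of Pilipović, Samson and Ditlevsen is a particle in a double well whose velocity is driven by Pearson-type noise. We ask how often it changes wells, and whether the skewness of the noise can favour one well of a symmetric potential. We find the sharp transition rate as the friction tends to infinity and the temperature to zero, with no relation between the two, and prove that the transition time is asymptotically exponential. The rate is the sum of Kramers' term and two power laws with explicit prefactors. Cooling a symmetric double well therefore leads through three regimes. The wells are first equally populated, then populated with odds $e^{\pi\omega}$, where $\omega$ is the skewness parameter, and finally equally populated again. Both crossovers are determined.

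## 1 Introduction

The central quantity in a bistable model is the rate at which it switches. For a particle with large friction $\eta$ and additive noise of small temperature $T$, Kramers (1940) found a rate proportional to $\eta^{-1}e^{-\Delta/T}$, where $\Delta$ is the height of the barrier.

To capture the heavy tails of Greenland ice core data, Pilipović, Samson and Ditlevsen (2026) introduced the Student Kramers oscillator
$$
dX_t=V_t\,dt,\qquad dV_t=\big(-\eta V_t-U'(X_t)\big)\,dt+\sqrt{\alpha V_t^2+\beta V_t+\gamma}\;dW_t. \tag{1}
$$
At large friction they approximate the invariant law of $X$ by a Gibbs density that does not involve $\beta$. In their data analysis, however, they keep $U$ symmetric and let $\beta$ account for the observed asymmetry. This raises the question studied here: what is the Kramers rate of (1), and when does $\beta$ decide which well is occupied?

Sharp versions of Kramers' formula are known for reversible diffusions (Bovier et al., 2004), for kinetic equations with additive noise (Hérau et al., 2011; Lee et al., 2025), and for a third-order Langevin diffusion (Wang and Zhu, 2026). There the whole noise vanishes with $T$. In (1) the part $\alpha V_t^2$ remains, so these results do not apply.

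Power-law rates are known for noise with heavy-tailed jumps (Imkeller and Pavlyukevich, 2006; Wang and Rhee, 2026), which Ditlevsen (1999) proposed for the calcium record of the ice core. For such noise, del Amo and Ditlevsen (2023) study the competition between diffusive and jump escapes, and Yuan (2025) adds the two rates. Continuous heavy-tailed velocities can produce jumps in a scaling limit when their diffusivity is infinite (Thompson et al., 2017; Fournier and Tardif, 2021). In our setting the diffusivity is finite, and bursts of the velocity appear only as rare events.

Our proofs borrow two ideas. The first is to lift a function of the position to an exact solution of the fast equation, as Mellet (2010) does for fractional diffusion limits. Here the lift comes from the identity of Dufresne (1990). The second is to describe multiplicative noise near an equilibrium by homogeneous harmonic functions (Kesten, 1973; Baxendale and Stroock, 1988; Goldie, 1991). The linear equation involved is the oscillator with random damping, whose stability was studied by Leprovost et al. (2006). Besides its positive harmonic function we need an odd one, and the small gap between their degrees.

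The contributions are the following.

1. We determine these two degrees and their gap at large friction (Theorem 3.1).
2. We prove a sharp formula for the transition rate, with an exponential limit law (Theorem 3.2). We know of no earlier sharp rate for a diffusion that is uniform across an Arrhenius regime and a power-law regime.
3. We find the stationary weights of the wells, and the temperatures at which the skewness starts and ceases to matter (Corollary 3.3).

Section 2 fixes the setting and Section 3 states the results. Section 4 relates them to the ice core fit. Section 5 proves Theorem 3.1, and the remaining proofs are in the Supplementary Material.

***Notation.*** Positive constants $c,C$ may change from line to line and do not depend on $\eta$ or $T$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$. The positive and negative parts of $p$ are $p_\pm$. The class $C^{1,2}$ consists of functions of $(x,p)$ with one continuous derivative in $x$ and two in $p$, which suffices for Itô's formula.

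## 2 Problem setup

We parameterize the noise in (1) by
$$
\nu=1+\frac{2\eta}{\alpha},\qquad n=\nu-1,\qquad \kappa=\frac{\beta}{2\sqrt{\alpha\gamma}},\qquad \omega=\frac{n\kappa}{\sqrt{1-\kappa^2}},\qquad T=\frac{\gamma}{2\eta-\alpha}.
$$
Without the force, the stationary velocity has a skew $t$-distribution with $\nu$ degrees of freedom, skewness parameter $\omega$ and variance $T$. The Gibbs approximation mentioned above is proportional to $e^{-U/T}$.

### 2.1 Assumptions

- **(A1)** $U$ is a quartic polynomial with positive leading coefficient and critical points $x_-<x_0<x_+$.
- **(A2)** $\nu>2$ and $\kappa\in(-1,1)$ are fixed.
- **(A3)** $\eta\to\infty$ and $T\to0$.

The ranges in (A2) are the conditions $0<\alpha<2\eta$ and $\beta^2<4\alpha\gamma$ of the original model. All limits are taken under (A3).

For $s=\pm$, put $\Delta_s=U(x_0)-U(x_s)$, $\ell_s=|x_0-x_s|$ and $z_s=(x_s,0)$. The *core* of well $s$ is
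$$
B_s=\{(x,v):(x-x_s)^2+v^2\le R_0T\},
$$
where $R_0$ is any sufficiently large constant. The transition time $\tau_s$ is the hitting time of the other core $B_{-s}$.

### 2.2 Rescaling

Set
$$
m=\frac4{\alpha^2},\qquad \varepsilon^2=\frac{4\gamma}{\alpha^3}=(\nu-2)mT,\qquad k_s=mU''(x_s).
$$
All three tend to zero. In the time $\alpha t/2$, the process $Z=(X,2V/\alpha)$, with coordinates $(x,p)$, has generator
$$
\mathbb L=\mathbb L_0-mU'(x)\partial_p+h(p)\partial_p^2,\qquad h(p)=2\kappa\varepsilon p+\varepsilon^2,
$$
where
$$
\mathbb L_k=p\,\partial_x-(np+kx)\partial_p+p^2\partial_p^2 .
$$
Thus $\mathbb L_{k_s}$ is the linearization at $z_s$ with $\varepsilon=0$.

Let $1/G$ have the Gamma$(\nu,1)$ distribution. The density $g(t)=t^{-\nu-1}e^{-1/t}/\Gamma(\nu)$ of $G$ satisfies $(t^2g)'=(1-nt)g$. One integration by parts gives
$$
\mathbb L_0\Phi_q=0,\qquad \Phi_q(x,p):=\mathbb E\,q(x+pG), \tag{2}
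$$
for smooth $q$ with two bounded derivatives. The same holds on $x,p>0$ for $q(x)=x^\rho$ with $\rho<\nu$. This is the analytic form of Dufresne's identity.

## 3 Main results

### 3.1 Two exponents of the linearized oscillator

Even and odd refer to the map $(x,p)\mapsto(-x,-p)$.

**Theorem 3.1 (Exponents).** *Let $\nu>2$. For small $k>0$, a fixed neighbourhood of $\nu$ contains exactly one $\rho_{\rm e}(k)$ for which $\mathbb L_kf=0$ has a nonzero even solution $f_{\rm e}\in C^{1,2}$, positively homogeneous of degree $\rho_{\rm e}$. Likewise it contains exactly one degree $\rho_{\rm o}(k)$ with an odd solution $f_{\rm o}$. As $k\to0$,*
$$
\rho_{\rm e}=\nu+\frac kn+o(k),\qquad \rho_{\rm o}-\rho_{\rm e}\sim\frac{2k^{n}}{\Gamma(n)\Gamma(\nu)}. \tag{3}
$$
*Normalized by $f(0,1)=1$, both solutions satisfy*
$$
|f(x,0)|\le Ck^n|x|^\rho,\qquad |\partial_p^if|\le C(|p|+k|x|)^{\rho-i},\quad i=1,2. \tag{4}
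$$
*Moreover, $\partial_p^2(f_{\rm e}-p_+^\nu-p_-^\nu)$ and $\partial_p^2(f_{\rm o}-p_+^\nu+p_-^\nu)$ tend to zero uniformly on $\{|p|+\sqrt k|x|\le A\}$, for every $A$.*

### 3.2 Transition rates

Define
$$
K=\frac{(4-4\kappa^2)^{\nu/2}}{4\pi\,\Gamma(\nu)^2}\,\Big|\Gamma\Big(\frac{\nu+1+\mathrm i\omega}2\Big)\Big|^2
$$
and, in the original time of (1),
$$
\lambda_s=\frac{\sqrt{U''(x_s)|U''(x_0)|}}{2\pi\eta}\,e^{-\Delta_s/T}
+\frac{\alpha K}{\ell_s^{\nu}}\Big(\varepsilon^{\rho_{\rm e}(k_s)}\cosh\frac{\pi\omega}2-s\,\varepsilon^{\rho_{\rm o}(k_s)}\sinh\frac{\pi\omega}2\Big). \tag{5}
$$

**Theorem 3.2 (Kramers' law).** *Assume (A1)–(A3). Uniformly over starting points in $B_s$,*
$$
\lambda_s\,\mathbb E\tau_s\to1,\qquad \lambda_s\tau_s\xrightarrow{d}\mathrm{Exp}(1).
$$

If $\log(1/T)=o(\eta^2)$, then (3) reduces the second part of (5) to $\alpha K e^{-s\pi\omega/2}(\varepsilon/\ell_s)^\nu$. This involves the distance to the barrier but not its height.

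### 3.3 Occupation of the wells

**Corollary 3.3 (Selection of a well).** *Assume (A1)–(A3). For large $\eta$ and small $T$ there is a unique invariant law $\Pi$, and for bounded continuous $\psi$,*
$$
\Pi(\psi(X))=\frac{\lambda_+\psi(x_-)+\lambda_-\psi(x_+)}{\lambda_-+\lambda_+}+o(1).
$$
*Suppose that $U$ is even, with barrier $\Delta$ and $k=k_\pm$. Put $D=\Pi(X>0)-\Pi(X<0)$ and $T_c=\Delta/((\nu-2)\log\eta)$.*

1. *If $\liminf T/T_c>1$, then $D\to0$.*
2. *If $\limsup T/T_c<1$, then*
$$
D=\tanh\Big(\frac{\pi\omega}2\Big)\exp\Big(-\frac{k^{\nu-1}\log(1/T)}{\Gamma(\nu-1)\Gamma(\nu)}\Big)+o(1).
$$

In the second case the odds of the right well tend to $e^{\pi\omega}$ if $\log(1/T)\ll\eta^{2\nu-2}$. They return to $1$ if $\log(1/T)\gg\eta^{2\nu-2}$.

**Remark 1.** The following picture is not used in the proofs. Above $T_c$ the particle diffuses over the barrier. Below $T_c$ it is carried over by one burst of the velocity, and the two tails of the skew $t$-distribution have ratio $e^{\pi\omega}$. At the lowest temperatures an escape consists of many growing swings in alternating directions, and the direction of the first swing is forgotten.

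**Remark 2.** For general $U$, if $T\log\eta\to0$ and $\log(1/T)=o(\eta^2)$, the odds tend to $e^{\pi\omega}(\ell_+/\ell_-)^\nu$. Skewed noise can thus put most of the mass in the shallower well.

## 4 Application to the Greenland ice core model

The model selected by Pilipović et al. (2026) has an even potential, $\hat\nu\approx3.11$ and $\hat\omega\approx0.475$. For this shape of noise the limiting odds reach $e^{\pi\hat\omega}\approx4.4$, or about 82% of the mass in one well. This supports, in principle, their view that skewness can replace asymmetry of the potential. The Gibbs approximation misses the effect entirely.

Their estimates also give $T\approx61$ and $\Delta\approx11$. The fitted model is therefore outside the low-temperature regime, and (5) should not be used as a numerical prediction for it.

## 5 Technical details

**Proof of Theorem 3.1.** On the quadrant $p>0$, $\operatorname{sgn}x=s$, write $f=|x|^\rho\phi_s(\zeta)$ with $\zeta=p/|x|$. The equation becomes
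$$
\zeta^2\phi''-\big(n\zeta+s(\zeta^2+k)\big)\phi'+s\rho\zeta\phi=0. \tag{6}
$$
For $u=\zeta^{-\rho}\phi$ and $\varpi=\zeta^{2\rho-n}e^{-s(\zeta-k/\zeta)}$, it reads
$$
(\varpi u')'=-\rho\,\zeta^{-2}(\rho-\nu-sk/\zeta)\,\varpi u. \tag{7}
$$
Continuity of $f$ requires $u$ to be bounded at infinity and $\phi$ to be bounded at zero. Integrating (6) once then gives
$$
\phi'=\rho\,\mathcal K_s\phi,\qquad \mathcal K_s\phi(\zeta)=\zeta^n\int_{I_s}e^{-|\zeta-t|-k|1/\zeta-1/t|}\,t^{-\nu}\phi(t)\,dt, \tag{8}
$$
where $I_+=(\zeta,\infty)$ and $I_-=(0,\zeta)$. Indeed, a nonzero constant of integration would produce growth like $e^\zeta$ or $e^{k/\zeta}$.

We have $\mathcal K_+1\le1/n$. The substitution $v=1/t-1/\zeta$ gives $\mathcal K_-1\le C(1+\zeta/k)^n$. Since $t(t+k)^n\le C(t^\nu+\zeta_0k^n)$ for $t\le\zeta_0$, we obtain
$$
k^n\mathcal K_s1\le C(\zeta+k)^n,\qquad \mathcal K_s\big[t(t+k)^n1_{t\le\zeta_0}\big]\le C\zeta_0(\zeta+k)^n, \tag{9}
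$$
with $C$ independent of $\zeta_0$. Fix $\zeta_0$ small, and let $\rho$ range over a small complex disc around $\nu$.

*Step 1: the quadrant $x<0$.* Prescribe $\phi(0)=k^n/\Gamma(n)$. By (9), equation (8) is a contraction for $\phi'$ on $(0,\zeta_0]$ in the norm $\sup|\phi'|/(\zeta+k)^n$. Its unique solution is analytic in $\rho$ and satisfies
$$
|\phi'|\le C(\zeta+k)^n\quad\text{on }(0,\zeta_0]. \tag{10}
$$
Let $(k,\rho)\to(0,\nu)$, and let $\phi_0$ be a uniform limit point of $\phi$. The function $\phi(0)t^{-\nu}e^{-k/t}$ is a probability density concentrated at scale $k$, while $(\phi(t)-\phi(0))t^{-\nu}e^{-k/t}$ is bounded. Hence, uniformly on $[k^{2/3},\zeta_0]$,
$$
\frac{\phi'(\zeta)}{\rho\zeta^n}=e^{-\zeta}+\int_0^\zeta e^{t-\zeta}t^{-\nu}\phi_0(t)\,dt+o(1).
$$
The limiting equation is again a contraction, and $\phi_0=\zeta^\nu$ solves it. Therefore
$$
\phi'/(\rho\zeta^n)\to1\quad\text{uniformly on }[k^{2/3},\zeta_0]. \tag{11}
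$$
In particular $u(\zeta_0)\to1$ and $u'(\zeta_0)\to0$. Integrating (7) from $\zeta_0$ gives
$$
\zeta^2|u'(\zeta)|\le C|u'(\zeta_0)|+C(|\rho-\nu|+k)\sup_{[\zeta_0,\zeta]}|u|.
$$
Together with (7), this yields
$$
|u-1|+\zeta^2|u'|+\zeta^2|u''|\to0\quad\text{uniformly on }[\zeta_0,\infty). \tag{12}
$$
Divide by $u(\infty)$ to obtain $\phi_-$. Then (10)–(12) persist, and $\phi_-(0)\sim k^n/\Gamma(n)$.

*Step 2: the quadrant $x>0$.* Integrating (7) twice from infinity, with $u(\infty)=1$, gives a contraction on bounded functions on $[\zeta_0,\infty)$. The resulting solution $\phi_+$ is analytic in $\rho$, continuous in $k\ge0$, and satisfies (12).

On $(0,\zeta_0]$, the bound $\mathcal K_+1\le1/n$ and Gronwall's inequality bound $\phi_+$ and $\phi_+'$ uniformly. So $\phi_+(0)$ exists and converges, as $k\to0$, to its value at $k=0$, locally uniformly in $\rho$. For $k=0$ and real $\rho<\nu$, identity (2) gives $\phi_+=\mathbb E(1+\zeta G)^\rho/\mathbb EG^\rho$. By analytic continuation the limit of $\phi_+(0)$ is $\Gamma(\nu)/\Gamma(\nu-\rho)$. This function has a simple zero at $\nu$, with slope $-\Gamma(\nu)$.

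*Step 3: matching.* The even extension is continuous across $p=0$ exactly when $\phi_+(0)=\phi_-(0)$. The odd one is continuous exactly when $\phi_+(0)=-\phi_-(0)$. By Hurwitz's theorem each equation has one root in the disc. The roots tend to $\nu$ and are real by conjugation symmetry. Subtracting the two equations gives the second relation in (3).

At either root, $\phi_+(0)=O(k^n)$. By (8) and (9), the finite quantity $S=\sup_{(0,\zeta_0]}|\phi_+'|/(\zeta+k)^n$ satisfies $S\le C+S/2$. So (10) holds for $\phi_+$, and dominated convergence in (8) gives (11).

Now integrate (7) over $(k,\infty)$. The boundary term is $O(k^{n+\rho-\nu})=o(k)$, because $n>1$. Thus
$$
\int_k^\infty(\rho-\nu-k/\zeta)\,\zeta^{\rho-\nu-1}e^{-\zeta+k/\zeta}\phi_+(\zeta)\,d\zeta=o(k).
$$
Here $\phi_+\to\zeta^\nu$, and $|\phi_+|\le C(k^n+\zeta^\nu)$ on $[k,\zeta_0]$. The left side is therefore $(\rho-\nu)(\Gamma(\nu)+o(1))-k(\Gamma(n)+o(1))$. This proves the first relation in (3). In particular $k^{\rho-\nu}\to1$.

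*Step 4: second derivatives.* Fix a small $\delta>0$. Solving (6) for $\phi''$ and using (10) gives $|\phi''|\le C\zeta^{n-1}$ on $[\delta k,\zeta_0]$. Using (11) as well gives $\zeta^{1-n}\phi''\to\nu n$ uniformly on $[k^{2/3},\zeta_0]$.

On $(0,\delta k]$, differentiate (6):
$$
\zeta^2\phi'''=s\big(k+O(\zeta)\big)\phi''+\big(n+s(2-\rho)\zeta\big)\phi'-s\rho\phi .
$$
The last two terms are $O(k^n)$. Apply variation of constants, backwards from $\delta k$ if $s=+$ and forwards from $0$ if $s=-$. In the latter case the bound $\phi''=O(\zeta^{-2})$ from (6) excludes the homogeneous solution. We obtain $|\phi''|\le Ck^{n-1}$. Then (6) gives $\phi'(0)=0$, and the same formula gives $\phi''(0)=\rho\phi(0)/k$. Hence $f$ is $C^{1,2}$ across $p=0$.

At infinity, (7) and l'Hôpital's rule give $\zeta^2u'\to s\rho(\rho-\nu)$ and $\zeta^2u''\to0$. So $\partial_pf$ and $\partial_p^2f$ are continuous across $x=0$, and so is $\partial_xf$ by the equation. Regularity at the origin follows from $\rho>2$. Finally, these estimates and (12) give (4), and show that $p^{2-\rho}\partial_p^2f\to\nu n$ uniformly on $p>k^{2/3}|x|$. By (4) and parity, the last assertion of the theorem follows. ∎

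## 6 Conclusion

At large friction, the Student Kramers oscillator follows Kramers' law only above a temperature of order $1/\log\eta$. Below it the rates are power laws. The skewness of the noise then favours one well, until $\log(1/T)$ reaches the order $\eta^{2\nu-2}$. Formula (5) covers all three regimes and both crossovers. Bounded friction and the case $\nu\le2$ are not treated here.

## S1 Supplementary Material: Proofs

We work with the rescaled process $Z$. Reflection changes the signs of $\kappa$ and $\omega$, so it suffices to treat $s=-$. Translate so that $x_-=0$ and $U\ge0$, and drop the index from $\tau,\ell,\Delta,k$. In rescaled time the claimed rate is $\lambda=\lambda_A+J_+\ell^{-\nu}$, where
$$
\lambda_A=\frac{m\sqrt{U''(0)|U''(x_0)|}}{2\pi n}e^{-\Delta/T},\qquad J_\pm=2K\Big(\varepsilon^{\rho_{\rm e}}\cosh\frac{\pi\omega}2\pm\varepsilon^{\rho_{\rm o}}\sinh\frac{\pi\omega}2\Big).
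$$
By (3), $\nu<\rho_{\rm e}<\rho_{\rm o}\le\nu+Cm$, so $J_\pm\asymp\varepsilon^{\rho_{\rm e}}\ge c\,\varepsilon^\nu T^{Cm}$. Consequently
$$
\lambda=o(\varepsilon^2),\qquad T^c\varepsilon^\nu=o(\lambda)\quad\text{for every }c>0. \tag{S1}
$$

### S1.1 Return to the cores

Let $B=B_-\cup B_+$, with hitting time $\tau_B$. Let $d(x)$ be the distance from $x$ to the critical points of $U$.

**Lemma S1.** *For small $m$ and $T$, there is a smooth $\mathcal V$ with compact level sets and $1\le\mathcal V\le C(1+p^2+x^4)$ such that*
$$
\mathbb L\mathcal V\le-c\big(p^2+\varepsilon^2+m(d^2+d^4)\big)+C\varepsilon^21_B. \tag{S2}
$$
*Moreover, $\mathbb E_z\tau_B\le C\mathcal V(z)\varepsilon^{-2}$. If $|z-z_\pm|\le\delta$, the first core visited is $B_\pm$ with probability at least $1-C\delta^2$.*

**Proof.** Write $a=p^2+h\ge(1-\kappa^2)\varepsilon^2$. Choose $A,C_0$ such that $a+A(h-(\nu-2)p^2)\le-2p^2+C_0\varepsilon^2$. Choose a smooth $\varphi\ge1$ with the following properties:

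- $\varphi'$ has the same signs and the same simple zeros as $U'$;
- $\varphi''\le1$, with equality outside a compact set;
- $\varphi''\le-(C_0+1)/(1-\kappa^2)$ near $x_0$.

With $\xi=x+p/n$, set $\mathcal V=n^2\varphi(\xi)+mU+A(p^2/2+mU)$. Then
$$
\mathbb L\mathcal V=-mU'(x)\big(n\varphi'(\xi)-p\big)+a\varphi''(\xi)+A\big(h-(\nu-2)p^2\big).
$$
Here $n\varphi'(\xi)-p=n\varphi'(x)+O(|p|\wedge1)$ and $U'\varphi'\asymp d^2+d^4$. For small $m$, Young's inequality gives
$$
\mathbb L\mathcal V\le-cm(d^2+d^4)-p^2+C_0\varepsilon^2+a(\varphi''(\xi)-1).
$$
The last term is nonpositive. This proves (S2) in $B$, and also where $p^2+md^2\ge R_0mT$ if $R_0$ is large. At the remaining points $\xi$ is close to $x_0$, so the last term is at most $-(C_0+1)\varepsilon^2$.

Dynkin's formula now bounds $\mathbb E_z\tau_B$. In a fixed disc around $z_\pm$ we have $\mathcal V-\mathcal V(z_\pm)\asymp|z-z_\pm|^2$. Since $\mathcal V(Z)$ is a supermartingale until $\tau_B$, the probability of leaving this disc before $\tau_B$ is at most $C\delta^2$. ∎

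### S1.2 Occupation estimates

Fix a large $R$ and put $Q=(-R,R)^2$. Constants may now depend on $R$. Start from $z\in B_-$, and let $\sigma$ be the minimum of $\tau$ and the exit time from $Q$. Its mean is finite because the noise in $p$ is nondegenerate. Define
$$
\mu(\psi)=\mathbb E\int_0^\sigma\psi(Z_t)\,dt,\qquad M=\mathbb E\sigma+\frac1\lambda,\qquad \Lambda=\lambda M\ge1,
$$
$$
\langle p\rangle=\sqrt{p^2+\varepsilon^2},\qquad N=\langle p\rangle+\sqrt m\,|U'(x)|.
$$
All pointwise estimates below are on $\overline Q$.

**Lemma S2.** *For fixed $r\ge0$, $j\ge1$ and $\delta>0$,*
$$
\mu(N^r)\le C\varepsilon^rM\ \ (r<\nu),\qquad \mu(N^r)\le C\Lambda\ \ (r>\nu), \tag{S3}
$$
$$
\mu(N^21_{|x|\ge\delta})\le C(\Lambda+mT^jM). \tag{S4}
$$

**Proof.** For $r>2$, define $\varphi_r$ by $\varphi_r(x_\pm)=0$ and $\varphi_r'=c_\pm U'|U'|^{r-2}$ on the two sides of $x_0$. Choose $c_\pm>0$ so that $\varphi_r$ is continuous at $x_0$. It is then $C^2$, and $\varphi_r\ge c|U'|^r$. The function $A_r=n\varphi_r+p\varphi_r'$ satisfies $A_r\ge-C|p|^r$ and
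$$
\mathbb LA_r=p^2\varphi_r''-mU'\varphi_r'\le Cp^2|U'|^{r-2}-cm|U'|^r.
$$
Also, for every $r\ge1$,
$$
\mathbb L\langle p\rangle^r=r(r-\nu)\langle p\rangle^r+O\big((\varepsilon+m|U'|)\langle p\rangle^{r-1}\big). \tag{S5}
$$
For $r>2$, $r\ne\nu$, put $H=\operatorname{sgn}(\nu-r)\langle p\rangle^r+c_1m^{r/2-1}A_r$ with $c_1$ small. Young's inequality gives $\mathbb LH\le-cN^r+C\varepsilon^r$.

If $r<\nu$, then $H\ge0$ and $H(z)\le C\varepsilon^r/m\le C\varepsilon^rM$. If $r>\nu$, then $H$ is bounded and $\varepsilon^rM\le C\Lambda$. Dynkin's formula gives (S3) in both cases, and Hölder's inequality covers $r\le2$.

For (S4) we may take $\delta$ small and $j$ a large integer. Put $r=2j$. By Young's inequality,
$$
\mathbb L\big(p^2U'^{\,r-2}\big)\le U'^{\,r-2}\big(-cp^2+C\varepsilon^2+Cm^2U'^2\big)+C|p|^r,
$$
and $\varepsilon^2U'^{\,r-2}\le c_2mU'^{\,r}+CmT^j$ for any fixed $c_2>0$. Apply Dynkin's formula to $A_r$ plus a large multiple of $p^2U'^{\,r-2}$. With (S3), this gives
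$$
\mu(U'^{\,r-2}N^2+|p|^r)\le C(\Lambda+mT^jM).
$$
It remains to cover $x_0$ and $x_+$. Let $\chi_0(\xi)$ be a smooth cutoff equal to $0$ for $|\xi|\le\delta/4$ and to $1$ for $|\xi|\ge\delta/2$. Then $\mathbb L\chi_0=-mU'\chi_0'/n+a\chi_0''/n^2$. On the support of $\chi_0'$, either $|p|\ge c$ or $|U'|\ge c$. Hence (S2) gives, outside $B_+$,
$$
\mathbb L(\chi_0\mathcal V)\le-c\chi_0N^2+C(U'^{\,r-2}N^2+|p|^r).
$$
Since $1_{|x|\ge\delta}\le\chi_0+C|p|^r$, Dynkin's formula proves (S4). ∎

Because $N\ge\varepsilon$, Lemma S2 and (S1) imply
$$
\mu(|x|+|p|\ge\delta)=o(M). \tag{S6}
$$
Call $\psi$ *negligible* if $\mu(|\psi|)=o(\Lambda)$. By (S1) and (S3), the following functions are negligible for fixed $r$ and $c>0$:
$$
o(1)N^r\ \ (r>\nu),\qquad T^c\varepsilon^{\nu-r}N^r\ \ (0\le r<\nu). \tag{S7}
$$

### S1.3 The production of large velocities

From now on, $\chi(x)$ is a smooth cutoff equal to $1$ on $|x|\le\delta$ and supported in $|x|\le2\delta$, with $\delta$ small. On its support, $\sqrt m|x|\le CN$.

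**Lemma S3.** $\ \mu(\chi\,\mathbb Lp_\pm^\nu)=\Gamma(\nu+1)J_\pm\,\mathbb E\sigma+o(\Lambda)$.

**Proof.** Let $F=(f_{\rm e}\pm f_{\rm o})/2$ and $H=F-p_\pm^\nu$. By Theorem 3.1, $H\to0$ uniformly on $\overline Q$, so $\mu(\mathbb L(\chi H))=o(1)$. Since $\mathbb L_kF=0$,
$$
\mathbb L(\chi H)=\chi h\,\partial_p^2F-\chi\,\mathbb Lp_\pm^\nu-\chi\,(mU'-kx)\partial_pF+\chi'pH.
$$
By (4), the third term is at most $C\chi mx^2N^n\le Cm^{1/4}N^{\nu+1/2}$ in absolute value. On the support of $\chi'$ we have $N\ge c\sqrt m$, so $|H|\le C(m^n+|p|^\nu)\le CN^\nu$. As $H\to0$, the fourth term is $o(1)N^{\nu+1/2}$. Both are negligible. It remains to evaluate $\mu(\chi h\,\partial_p^2F)$.

Put $y=p/\varepsilon$ and $\mathcal A=(y^2+2\kappa y+1)\partial_y^2-ny\partial_y$. For $\psi\in C_c^\infty(\mathbb R)$,
$$
\mathbb L\psi(y)=\mathcal A\psi+O(\sqrt m\,N/\varepsilon).
$$
By (S3), the images of $\mu/M$ under $y$ are tight, and every limit point annihilates all $\mathcal A\psi$. The scale function of $\mathcal A$ maps onto $\mathbb R$, so such a nonnegative measure is a multiple of the skew $t$-density
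$$
\pi_Y(y)\propto(y^2+2\kappa y+1)^{-(\nu+1)/2}\exp\Big(\omega\arctan\frac{y+\kappa}{\sqrt{1-\kappa^2}}\Big).
$$
Cauchy's beta integral
$$
\int_{-\pi/2}^{\pi/2}e^{\omega t}\cos^{n}t\,dt=\frac{\pi\,\Gamma(\nu)}{2^{n}\,|\Gamma((\nu+1+\mathrm i\omega)/2)|^2}
$$
shows that $|y|^{\nu+1}\pi_Y(y)\to2K\Gamma(\nu)e^{\pm\pi\omega/2}$ as $y\to\pm\infty$. Since $\pi_Y\mathcal A\psi=\big((y^2+2\kappa y+1)\pi_Y\psi'\big)'$, it follows that
$$
\int(2\kappa y+1)\,(y_\pm^\nu)''\,\pi_Y\,dy=\int\mathcal Ay_\pm^\nu\;\pi_Y\,dy=2K\Gamma(\nu+1)e^{\pm\pi\omega/2}. \tag{S8}
$$

For $f=f_{\rm e}$ or $f_{\rm o}$, homogeneity gives
$$
\varepsilon^{-\rho}\chi h\,\partial_p^2f(x,p)=\chi\,(2\kappa y+1)\,(\partial_p^2f)(x/\varepsilon,y).
$$
This is bounded by $C(N/\varepsilon)^{\rho-1}$, so it is uniformly integrable under $\mu/M$ by (S3). Where $N/\varepsilon$ is bounded, the last assertion of Theorem 3.1 applies. The cutoff can be removed by (S6). Using (S8) for $f_{\rm e}$ and $f_{\rm o}$, we get
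$$
\mu(\chi h\,\partial_p^2F)=\Gamma(\nu+1)J_\pm\mathbb E\sigma+o(\varepsilon^{\rho_{\rm e}}M).\qquad∎
$$

### S1.4 One test function for both mechanisms

It suffices to prove Theorem 3.2 along sequences of parameters and starting points. After passing to a subsequence, one of two cases holds.

**Case (a): $\log T/\log m\to0$.** Then $m^cT^{-C}\to0$ for all $c,C>0$. Hence $m\le\varepsilon$, and $\lambda/\varepsilon^2=O(T^j)$ for every $j$. By (S4),
$$
\mu(|x|\ge\delta)=O(T^jM)\quad\text{for every }j. \tag{S9}
$$
Call a distribution function $q$ *admissible* if it converges weakly to a point mass at some $x_1>0$ and has a smooth density $w$ with the following properties, where $\bar w=w+\lambda/m$:

- $w\le T^{-3}$ and $|w'|+|w''|\le T^{-3}\bar w$;
- $w=O(T^j)$ for every $j$, uniformly outside each neighbourhood of $x_1$.

Put $c_q=x_1^{-\nu}$.

**Case (b): $T\le m^c$ for some $c>0$.** Then $\lambda\ge T^C$, so $\lambda_A=o(\lambda)$. By (S4),
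$$
\mu(N^21_{|x|\ge\delta})\le C\Lambda. \tag{S10}
$$
Call $q$ *admissible* if it is a fixed smooth distribution function whose density is supported in a compact interval $I\subset(0,\infty)$ containing no critical point of $U$. Put $c_q=\int y^{-\nu}q'(y)\,dy$.

**Lemma S4.** *For admissible $q$ and some $c>0$,*
$$
\mathbb E\Phi_q(Z_\sigma)=\frac mn\,\mu(Tq''-U'q')+c_qJ_+\mathbb E\sigma+O(m^{1+c})\,\mu(|q'|)+o(\Lambda). \tag{S11}
$$
*In case (b), $mTq''$ and $m^{1+c}q'$ are negligible. The same holds for the mirror image $q(-x)$, with $J_-$ in place of $J_+$.*

**Proof.** We have $\Phi_q(z)=o(1)$, so the left side equals $\mu(\mathbb L\Phi_q)+o(1)$. Use (2), $\mathbb EG=1/n$ and $\mathbb EG^2=1/(n(n-1))$ to write
$$
\mathbb L\Phi_q=\frac mn(Tq''-U'q')+\frac{2\kappa\varepsilon p\,q''}{n(n-1)}+\mathcal R^<+\mathcal R^>.
$$
Here $\mathcal R^<$ and $\mathcal R^>$ are the expectations of
$$
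-mU'G\big(q'(x+pG)-q'(x)\big)+hG^2\big(q''(x+pG)-q''(x)\big)
$$
over $\{|p|G\le\theta\}$ and $\{|p|G>\theta\}$. We take $\theta=T^3$ in case (a), and a small constant in case (b).

Fix $0<\iota<\min(1,\nu-2)$. We have $\mathbb EG^{2+\iota}<\infty$, and $\mathbb E[G^i;G>t]\le Ct^{i-\nu}$ for $i=1,2$. Therefore
$$
|\mathcal R^<|\le C\big(m|p|+\varepsilon\langle p\rangle^{1+\iota}\big)\sup_{|y-x|\le\theta}\big(|q''(y)|+|q'''(y)|\big),
$$
$$
|\mathcal R^>|\le C\theta^{-n}\big(\|q'\|_\infty+\|q''\|_\infty\big)(m|U'|+\varepsilon)N^n. \tag{S12}
$$

*Step 1: the local terms $\varepsilon pq''$ and $\mathcal R^<$.* In case (b) they are supported near $I$, where $N\ge c\sqrt m$. There they are $o(1)N^2$, and so are $mTq''$ and $m^{1+c}q'$. All are negligible by (S10).

In case (a), Dynkin's formula for $pq''$ gives
$$
n\varepsilon\,\mu(pq'')=\varepsilon\,\mu(p^2q'''-mU'q'')+o(1).
$$
The function $\bar w$ changes by a bounded factor over distance $\theta$, and $m\le C\varepsilon^2/T$. So the local terms contribute at most $T^{-C}\varepsilon\,\mu(\bar w\langle p\rangle^r)+o(1)$, where $r=1+\iota$. By (S5),
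$$
\mathbb L(\bar w\langle p\rangle^r)\le\bar w\big(-c\langle p\rangle^r+C\varepsilon^r+T^{-3}|p|\langle p\rangle^r\big).
$$
The last term is absorbed by the first if $|p|\le cT^3/2$, and contributes at most $T^{-C}N^{\nu+1}$ otherwise. Hence
$$
\mu(\bar w\langle p\rangle^r)\le C\varepsilon^r\mu(\bar w)+T^{-C}\Lambda.
$$
The local terms thus contribute $O(m^{1+c})\mu(w)+o(\Lambda)$.

*Step 2: the term $(1-\chi)\mathcal R^>$.* In case (b), (S12) bounds it by $C(m|U'|+\varepsilon)^\iota N^21_{|x|\ge\delta}$, which is negligible by (S10). In case (a) it is at most $T^{-C}\varepsilon N^n1_{|x|\ge\delta}$. Hölder's inequality with (S3) and (S9) bounds its integral by $CT\varepsilon^\nu M=o(\Lambda)$.

*Step 3: the term $\chi\mathcal R^>$.* In case (b), put $q_1=q$. In case (a), write $q=q_1+q_2$, where $q_1(-\infty)=0$ and $q_1'$ is $w$ times a fixed cutoff around $x_1$. Then $q_2'$ and $q_2''$ are $O(T^j)$ for every $j$, so the contribution of $q_2$ is negligible by (S12) and (S7).

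For small $\delta$ and $\theta$, the supports of $\chi$ and $q_1'$ are a fixed distance apart, greater than $\theta$. The contribution of $q_1$ is then exactly $\chi\,\mathbb L\Phi_{q_1}$. On the support of $\chi$,
$$
\Phi_{q_1}(x,p)=\frac1{\Gamma(\nu)}\int q_1'(y)\int_0^{p_+/(y-x)}t^{\nu-1}e^{-t}\,dt\,dy .
$$
Put $c'=\int y^{-\nu}q_1'\,dy=c_q+o(1)$. For $i=1,2$, differentiation gives
$$
\partial_p^i\Phi_{q_1}=\frac{c'}{\Gamma(\nu+1)}\,\partial_p^ip_+^\nu+O\big(|p|^{\nu-i}(|x|+|p|)\big).
$$
The operator $\mathbb L_0$ annihilates both $\Phi_{q_1}$ and $p_+^\nu$, so
$$
\mathbb L\Phi_{q_1}=\frac{c'}{\Gamma(\nu+1)}\,\mathbb Lp_+^\nu+O\big((m|U'|+\varepsilon)N^n(|x|+|p|)\big).
$$
In the error, $\varepsilon|x|N^n\le CT^{1/4}\varepsilon^{1/2}N^{\nu-1/2}$, and the other products are $o(1)N^{\nu+1/2}$. All are negligible by (S7). Lemma S3 now gives (S11). For the mirror image, replace $p_+$ by $p_-$ throughout. ∎

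### S1.5 Proof of Theorem 3.2

Let $P_R=\mathbb P(\sigma<\tau)$.

*Step 1: the mean of $\sigma$.* We claim that
$$
1-P_R-o(\Lambda)\le\lambda\,\mathbb E\sigma\le1+o(\Lambda). \tag{S13}
$$
For an admissible $q$ concentrated near $x_0$, we have $0\le\Phi_q\le1$, and $\Phi_q\to1$ on $B_+$. So the left side of (S11) lies between $1-P_R-o(1)$ and $1$.

In case (b), take $I\subset(x_0-\delta,x_0)$. Then $-U'q'\le0$ and $c_q\le(\ell-\delta)^{-\nu}$. Next take $I\subset(x_0,x_0+\delta)$, so that $-U'q'\ge0$ and $c_q\ge(\ell+\delta)^{-\nu}$. Since $\delta$ is arbitrary, (S11) gives (S13).

In case (a), choose a smooth $\tilde U$ equal to $U$ on $(-\infty,x_+-\delta]$. Require it to be strictly decreasing on $[x_0,\infty)$, at most $U(0)-1$ on $[x_++\delta,\infty)$, and eventually linear. With $U_\pm(x)=\tilde U(x)\pm T^2x$, set
$$
q'(x)=w(x)=\frac{n\lambda'}{mT}\int_{-\infty}^xe^{(U_\pm(x)-U_\pm(y))/T}\chi(y)\,dy,
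$$
where $\lambda'$ makes $w$ a probability density. Laplace's method gives $\lambda'\sim\lambda_A$ and concentration at $x_0$. The identity $Tw'=U_\pm'w+n\lambda'\chi/m$ gives the derivative bounds, so $q$ is admissible. It also gives
$$
\frac mn(Tq''-U'q')=\lambda'\chi\pm\frac mnT^2w+\frac mn(\tilde U'-U')w. \tag{S14}
$$

The last term is bounded by $Cme^{-c/T}1_{|x-x_+|\le\delta}+o(\lambda_A)$. By Lemma S1, a visit within distance $2\delta$ of $z_+$ leads to a core in mean time $C\varepsilon^{-2}$, and this core is $B_+$ with probability at least $1/2$. Together with (S3), this gives
$$
\mu(|x-x_+|\le\delta)\le C\varepsilon^{-2}+C\Lambda.
$$
So the last term of (S14) is negligible. The first integrates to $\lambda_A\mathbb E\sigma+o(\Lambda)$ by (S6). The second dominates the error $O(m^{1+c})\mu(w)$ in (S11). The two choices of sign give the two inequalities in (S13).

In particular, $\Lambda\le2+o(1)$.

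*Step 2: leaving the box is unlikely.* In case (a), take $q'=(\pi T)^{-1}\operatorname{sech}((x-R/2)/T)$. In case (b), take $I\subset(R/2-1,R/2)$. Use this $q$ and its mirror image.

At an exit from $Q$, either $|p|=R$, or $|x|=R$ and $xp\ge0$. So the sum of the two functions $\Phi$ is there at least $\mathbb P(G>2)-o(1)$.

In case (b), $-U'q'\le0$. In case (a), $T|q''|\le|q'|$, so for large $R$,
$$
Tq''-U'q'+O(m^c)|q'|\le CT^{-1}e^{-R/(4T)}=o(\lambda/m).
$$
The same bounds hold for the mirror image. Since $J_\pm\le C\lambda$, Lemma S4 yields
$$
P_R\le C_1R^{-\nu}+o(1),
$$
with $C_1$ independent of $R$. This bound and (S13) are uniform over $B_-$, because the sequence of starting points was arbitrary.

*Step 3: the mean of $\tau$.* After leaving $Q$, the process reaches a core in mean time $C\varepsilon^{-2}=o(1/\lambda)$. If that core is $B_-$, it starts a new attempt. By the strong Markov property,
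$$
\mathbb E\sigma\le\mathbb E\tau\le\frac{\sup_{B_-}\mathbb E\sigma+o(1/\lambda)}{1-\sup_{B_-}P_R}.
$$
Taking the limit (A3) and then $R\to\infty$ gives $\lambda\mathbb E\tau\to1$.

*Step 4: the limit law.* Put $u(z')=\lambda\mathbb E_{z'}\tau$. By Lemma S1 and Step 3, $u\le1+o(1)$ on $\overline Q$, and $u\ge1-C\delta^2-o(1)$ within distance $\delta$ of $z_-$. By (S6), $\lambda\mu(|u-1|)\to0$.

The process $u(Z_t)+\lambda t$ is a martingale up to $\tau$. For $b>0$, integration by parts gives
$$
u(z)=\mathbb E\big[e^{-b\lambda\sigma}u(Z_\sigma)\big]+\mathbb E\int_0^\sigma\lambda e^{-b\lambda t}\big(1+b\,u(Z_t)\big)\,dt.
$$
Since $u=0$ on $B_+$, this becomes
$$
1=\frac{1+b}b\big(1-\mathbb Ee^{-b\lambda\tau}\big)+O(P_R)+o(1).
$$
Letting $R\to\infty$ shows that $\mathbb Ee^{-b\lambda\tau}\to1/(1+b)$. Multiplying $\lambda$ by $\alpha/2$ returns to the original time and gives (5). ∎

### S1.6 Proof of Corollary 3.3

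For fixed parameters, (S2) gives $\mathbb L\mathcal V\le-c'\mathcal V+C'$, with constants depending on the parameters. Hence $\mathbb E\mathcal V(Z_t)$ is bounded in $t$, and an invariant law exists. The process is strong Feller by Hörmander's condition, verified in Pilipović et al. (2026). It is irreducible by the support theorem, since the noise coefficient never vanishes and any smooth path of $X$ can be realized by a control. So $\Pi$ is unique, and the time averages of the laws of the process converge weakly to it.

Split a trajectory into cycles $B_-\to B_+\to B_-$. By (S6) and Steps 1–3 above, the mean time spent outside a fixed neighbourhood of $z_s$ during a passage from $B_s$ to $B_{-s}$ is $o(1/\lambda_s)$. Thus, in the original time and uniformly in the starting point, the integral of $\psi(X)$ over a cycle has mean
$$
\frac{\psi(x_-)+o(1)}{\lambda_-}+\frac{\psi(x_+)+o(1)}{\lambda_+}.
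$$
Let $\bar\psi$ be the weighted average in the statement, and fix $\delta>0$. For large $\eta$ and small $T$, the integral of $\psi-\bar\psi+\delta$ over each cycle has nonnegative conditional mean.

Sum over the cycles begun before time $t$. The mean remaining length of the last one is bounded in $t$, by Lemma S1, Theorem 3.2 and the bound on $\mathbb E\mathcal V(Z_t)$. Dividing by $t$ and letting $t\to\infty$ gives $\Pi(\psi(X))\ge\bar\psi-\delta$. The same argument for $-\psi$ proves the first assertion.

For even $U$, it follows that
$$
D=\frac{\lambda_--\lambda_+}{\lambda_-+\lambda_+}+o(1)=\frac{\tanh(\pi\omega/2)\,\varepsilon^{\rho_{\rm o}-\rho_{\rm e}}}{1+\Theta}+o(1),
$$
where
$$
\Theta=\frac{\lambda_A\ell^\nu}{2K\cosh(\pi\omega/2)\,\varepsilon^{\rho_{\rm e}}}\asymp\eta^{\nu-2}\,T^{-\rho_{\rm e}/2}e^{-\Delta/T}.
$$
Since $\eta^{\nu-2}=e^{\Delta/T_c}$, we have $\Theta\to\infty$ in the first case and $\Theta\to0$ in the second. Finally, $\log(1/\varepsilon)=\frac12\log(1/T)+O(\log\eta)$ and $k^n\log\eta\to0$. So (3) gives
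$$
\varepsilon^{\rho_{\rm o}-\rho_{\rm e}}=\exp\Big(-\frac{k^{n}\log(1/T)}{\Gamma(n)\Gamma(\nu)}\Big)+o(1).\qquad∎
$$
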